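# What Pairwise Distances Can Detect in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Reddi et al. [2014] argued from examples and simulations that kernel and distance tests lose power as the dimension $d$ grows, even against *fair* alternatives, whose KL divergence or mutual information stays fixed. For spherically symmetric nulls, we prove this for every test based on Euclidean distances and every fair alternative, with one necessary exception: information carried by the norms of the observations. Apart from that information, two-sample testing needs order $\sqrt d$ samples. Independence testing needs order $d$ samples when the information density has a bounded second moment. Both rates are sharp. We also find the exact two-sample power envelope over a nonparametric class of alternatives, and show that Gaussian MMD with the median heuristic attains it. The basic tool is a new inequality: the KL divergence of a randomly rotated vector from uniform is at most $C/d$ times the *product* of the divergences of the rotation and the vector.

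## 1 Introduction

Many nonparametric tests see the data only through pairwise Euclidean distances. Examples are Maximum Mean Discrepancy (MMD) with a radial kernel [Gretton et al., 2012], distance correlation (dCor) [Székely et al., 2007], and tests built on nearest neighbours or spanning trees. This remains so when a bandwidth is selected from the distances, or when several bandwidths are combined.

To ask whether such tests deteriorate with dimension, one must say what is held fixed. Reddi et al. [2014] proposed to fix the KL divergence between the two distributions, or the mutual information between the two vectors. For a few such alternatives they observed polynomially decaying power at every bandwidth they tried, and they called for a theory.

Their experiments raise three questions. Does the decay occur for all fair alternatives, or only for those that were simulated? Could a better use of the distances avoid it? If not, how far is the median heuristic from the best possible procedure? We answer these questions by bounding the information in the entire distance matrix.

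## 2 Summary of Contributions

**Two-Sample Testing.** The power of particular statistics is now well understood; see Ramdas et al. [2015], Zhu and Shao [2021], Gao and Shao [2023] and especially Yan and Zhang [2023]. These works expand a given smooth kernel under structural or moment assumptions on the data. Minimax lower bounds [Ingster and Suslina, 2003] cover all tests, but only show that *some* alternative is hard. Corollary 1 covers all distance-based tests and *each* alternative. For a spherical null and any alternative at KL divergence $K$, the power with $n$ samples exceeds the level by at most $CnK/\sqrt d$, plus what the norms alone provide. No smoothness, moment or independence structure is assumed of the alternative.

**Median Heuristic.** Ramdas et al. [2015] showed that, against mean differences, MMD with a large bandwidth matches the test of Chen and Qin [2010]. Theorem 3 shows that when $n\asymp\sqrt d$ and the norms are uninformative, the median heuristic is asymptotically *most powerful* among all distance-based tests. This holds with the exact constant, however else the two distributions differ.

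**Distance Correlation.** Zhu et al. [2020] and Gao et al. [2021] analysed dCor in high dimensions. Han and Shen [2021] found its exact power and a matching minimax bound for Gaussian data. Theorem 4 extends the barrier $n\asymp d$ to every distance-based test and to dependence of arbitrary form.

**Entropy and Rotations.** Ellis et al. [2024], following work of Klartag and Regev [2011] on the sphere, studied a rotation drawn uniformly from a large set. They proved a spectral bound and an equidistribution theorem in total variation (their Theorems 2.1 and 2.3). For the action on the sphere, our Theorem 1 implies both. It needs only finite entropy, which lets us apply it to posterior distributions.

We use the heat-flow method of Carlen et al. [2004] and Bennett and Bez [2009]. Inequality (2) below is an entropic Brascamp–Lieb inequality of the kind proved by Barthe et al. [2011]. Eberhard [2016] used the analogue for permutations to prove product mixing. Revealing a Gram matrix one row at a time appears in Bubeck and Ganguly [2018].

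## 3 The Power of Two-Sample Tests in High Dimensions

We observe $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$ in $\mathbb R^d$, $d\ge3$, and test $P=Q$. A test has level $\alpha$ if it rejects with probability at most $\alpha$ under every null. It is *invariant* if it is unchanged when one rotation is applied to all observations. Every test based on Euclidean distances is invariant, wherever we place the origin.

Let $\bar P$ be the law of a uniformly random rotation of $X\sim P$, and put
$$K(P)=\mathrm{KL}(P\,\|\,\bar P).$$
For every spherically symmetric $S$ we have $\mathrm{KL}(P\|S)=K(P)+\mathrm{KL}(\bar P\|S)$. So $K$ is bounded along any fair sequence of alternatives to a spherical null.

We write $D(\cdot)$ for KL divergence from the uniform law on a sphere or rotation group, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The letter $C$ denotes absolute constants. Proofs of the theorems are in the Appendix.

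### 3.1 The Information in a Distance Matrix

**Theorem 1.** *If $R\in SO(d)$ and $U\in S^{d-1}$ are independent, with $D(R)$ and $D(U)$ finite, then*
$$D(RU)\le \frac Cd\,D(R)\,D(U).$$

Observing only distances hides the orientation of the sample. Earlier observations reveal a little about that orientation, and Theorem 1 limits how much of the next observation's information can then be used. Summing over observations gives the following.

**Theorem 2.** *Let $Z_i\sim P_i$, $i\le N$, be independent in $\mathbb R^d$, with $K(P_i)<\infty$. Let $\mathcal G$ be the law of $(\langle Z_i,Z_j\rangle)_{i,j\le N}$, and let $\bar{\mathcal G}$ be its law when each $P_i$ is replaced by $\bar P_i$. Then*
$$\mathrm{KL}(\mathcal G\,\|\,\bar{\mathcal G})\le\frac Cd\sum_{i<j}K(P_i)K(P_j).$$
*The same bound holds for every invariant statistic.*

**Corollary 1.** *For all $P,Q,n,d$, every invariant test of level $\alpha$ has*
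$$\mathrm{power}\le\alpha+\sqrt n\,H(\bar P,\bar Q)+\frac{Cn\max\{K(P),K(Q)\}}{\sqrt d}.$$

Indeed, Theorem 2 and Pinsker's inequality let us replace $(P,Q)$ by $(\bar P,\bar Q)$. Subadditivity of $H^2$ then lets us replace this pair by the null $(\bar P,\bar P)$. Note that $H(\bar P,\bar Q)$ is just the Hellinger distance between the laws of the scalars $|X|$ and $|Y|$.

### 3.2 The Power Envelope and the Median Heuristic

Let $d\to\infty$ with $n/\sqrt d\to c\in(0,\infty)$. Let $P$ and $Q$ depend on $d$, and place the origin so that their means are $\mu/2$ and $-\mu/2$. Write $\mathcal N_d=\mathcal N(0,I_d)$. We make two assumptions.

**(A1) Fairness.** The variables $\log_+\frac{dP}{d\mathcal N_d}(X)$ and $\log_+\frac{dQ}{d\mathcal N_d}(Y)$ are uniformly integrable over $d$.

**(A2) Uninformative norms.** We have $nH^2(\bar P,\bar Q)\to0$. Also $\mathbb E[X\mid |X|]-\mu/2$ and $\mathbb E[Y\mid |Y|]+\mu/2$ tend to zero in norm, in probability.

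Bounded KL divergence means that the variables in (A1) have bounded means, so (A1) asks only slightly more. Let $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.** *Assume (A1), (A2) and $n|\mu|^2/\sqrt{8d}\to s$.*

*(i) Every sequence of invariant level-$\alpha$ tests has $\limsup \mathrm{power}\le\Phi(s-z_\alpha)$.*

*(ii) The permutation MMD test with kernel $\exp(-|x-y|^2/2\gamma^2)$ has power tending to $\Phi(s-z_\alpha)$ when $\gamma$ is the median pairwise distance of the pooled sample. The same holds for any label-independent bandwidth that is at least a fixed multiple of the median.*

In particular, the rate in Corollary 1 cannot be improved, and therefore neither can the factor $1/d$ in Theorems 1 and 2.

### 3.3 Example: Any Signal Padded with Gaussian Noise

Fix laws $P_*,Q_*$ on $\mathbb R^r$ with finite KL divergence from $\mathcal N_r$. Let $P=P_*\otimes\mathcal N_{d-r}$ and $Q=Q_*\otimes\mathcal N_{d-r}$. Both Gaussian examples of Reddi et al. [2014] have this form. After a translation the means are opposite, and (A1) is immediate.

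To check (A2), let $\xi\sim P_*$ and $\xi'\sim Q_*$. The location family of $\chi^2_k$ has Fisher information $1/(2k-8)$, so convexity gives
$$H^2(\bar P,\bar Q)\le\mathbb E\min\{2,\,C(|\xi|^2-|\xi'|^2)^2/d\}$$
for large $d$. This is $o(d^{-1/2})$ by dominated convergence, and $O(1/d)$ if fourth moments are finite. The same shift bound shows that $\xi$ and $|X|$ are asymptotically independent in total variation. Since $\xi$ is integrable, the conditional means converge as required.

**Corollary 2.** *For these alternatives and $n\asymp\sqrt d$, the median heuristic is asymptotically most powerful among distance-based tests. If $P_*$ and $Q_*$ have equal means, no such test has limiting power above $\alpha$. For fixed $n$ and finite fourth moments, every such test has power at most $\alpha+O(d^{-1/2})$.*

### 3.4 Example: A Fair Alternative with No Curse

The Hellinger term in Corollary 1 is necessary. Take $P=\mathcal N_d$ and $Q=\mathcal N(0,(1+b/\sqrt d)I)$ with $b>0$, so that $\mathrm{KL}(Q\|P)\to b^2/4$. Split each sample into disjoint pairs. The squared distances within pairs are asymptotically normal, and their means in the two samples differ by $b/\sqrt2$ standard deviations. A rank test therefore needs a number of samples that does not grow with $d$. Graph-based tests exploit this kind of scale signal [Chen and Friedman, 2017; Chen, 2026].

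## 4 The Power of Independence Tests in High Dimensions

Now we observe $n$ copies of $(X,Y)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$, and put $d=\min(d_x,d_y)\ge3$. A test is invariant if it is unchanged by one rotation of all the $X_i$ and another of all the $Y_i$. This covers biased and unbiased dCor, and every other function of the two distance matrices.

Let $\iota=\log\frac{dP_{XY}}{d(P_X\otimes P_Y)}(X,Y)$ be the information density, whose mean is $I(X;Y)$. Define
$$\Lambda=1+\mathbb E\,\iota_+^2,\qquad J=I(X;|Y|)+I(|X|;Y).$$
Thus $J$ measures the dependence that involves a norm.

**Theorem 4.** *Let $X$ and $Y$ have spherically symmetric marginals and any joint law with $I(X;Y)<\infty$. Every invariant level-$\alpha$ test of independence satisfies both*
$$\text{(i)}\quad\mathrm{power}\le\alpha+\sqrt{n\,I(|X|;|Y|)}+\frac{Cn\,I(X;Y)}{\sqrt d},$$
$$\text{(ii)}\quad\mathrm{power}\le\alpha+C\sqrt{nJ}+C\Big(\frac{n\Lambda}{d}\Big)^{1/4}.$$

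If the marginals are uniform on spheres, then $J=0$. In that case no dependence with bounded $\Lambda$ can be detected from $o(d)$ samples.

### 4.1 Example: Dependence in a Fixed Number of Coordinates

Let both marginals be $\mathcal N_d$. Suppose that the first $r$ coordinates of $X$ and of $Y$ have a fixed joint law with $\Lambda<\infty$, and that all other coordinates are independent noise. This includes the dCor experiment of Reddi et al. [2014]. The differential entropy of $\chi^2_k$ is $h_k=\frac12\log(4\pi ek)+O(1/k)$, so
$$I(X;|Y|)\le I(Y_{1:r};|Y|^2)=h_d-h_{d-r}=O(1/d).$$

**Corollary 3.** *For these alternatives, every distance-based test has power at most $\alpha+O((n/d)^{1/4})$.*

The threshold is sharp. For a nonsingular Gaussian law of this form with nonzero cross-covariance, unbiased dCor is consistent when $n/d\to\infty$ [Han and Shen, 2021, Theorem 3.1].

### 4.2 Example: Dependence Through the Norms

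Both norm terms in Theorem 4 are needed. Start with independent standard Gaussian vectors and condition on an event of probability $1/2$.

If the event is that $|X|$ and $|Y|$ lie on the same side of their medians, a bounded number of samples reveals the dependence.

Suppose instead that the event is that $|X|$ exceeds its median exactly when the first coordinate of $Y$ is positive. Then the two norms are independent, and (i) demands order $\sqrt d$ samples. That many suffice to distinguish this law from the product of its marginals: use $|X|$ to label the $Y_i$, and compare means as in Step 1 of Appendix E.

So the sample sizes $1$, $\sqrt d$ and $d$ all occur among fair alternatives.

## 5 Conclusion

Around a spherical null, the loss of power seen by Reddi et al. [2014] is a property of the distance matrix itself. Unless the norms carry the signal, no kernel, bandwidth rule or amount of computation removes it. At the two-sample threshold, the median heuristic already achieves the best possible power.

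Our results do not cover the $\ell_1$ Laplace kernel, which is not rotation invariant, or nulls far from spherical symmetry. We do not know whether bounded mutual information alone gives the linear threshold in Theorem 4(ii).

## References

F. Barthe, D. Cordero-Erausquin, M. Ledoux, and B. Maurey. Correlation and Brascamp–Lieb inequalities for Markov semigroups. *IMRN*, 2011.

J. Bennett and N. Bez. Closure properties of solutions to heat inequalities. *J. Geom. Anal.*, 2009.

S. Bubeck and S. Ganguly. Entropic CLT and phase transition in high-dimensional Wishart matrices. *IMRN*, 2018.

E. Carlen, E. Lieb, and M. Loss. A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *J. Geom. Anal.*, 2004.

H. Chen. Dimension changes the scale-signal channel in nearest-neighbor two-sample testing. arXiv:2610.41271, 2026.

H. Chen and J. Friedman. A new graph-based two-sample test for multivariate and object data. *JASA*, 2017.

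S. X. Chen and Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.*, 2010.

S. Eberhard. Product mixing in the alternating group. *Discrete Analysis*, 2016.

D. Ellis, G. Kindler, N. Lifshitz, and D. Minzer. Product mixing in compact Lie groups. arXiv:2401.15456, 2024.

H. Gao and X. Shao. Two sample testing in high dimension via maximum mean discrepancy. *JMLR*, 2023.

L. Gao, Y. Fan, J. Lv, and Q.-M. Shao. Asymptotic distributions of high-dimensional distance correlation inference. *Ann. Statist.*, 2021.

A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *JMLR*, 2012.

Q. Han and Y. Shen. Generalized kernel distance covariance in high dimensions: non-null CLTs and power universality. arXiv:2106.07725, 2021.

W. Hoeffding. The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.*, 1952.

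Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.

A. Ramdas, S. Reddi, B. Póczos, A. Singh, and L. Wasserman. Adaptivity and computation-statistics tradeoffs for kernel and distance based high dimensional two sample testing. arXiv:1508.00655, 2015.

S. Reddi, A. Ramdas, B. Póczos, A. Singh, and L. Wasserman. Kernel MMD, the median heuristic and distance correlation in high dimensions. arXiv:1406.2083, 2014.

G. Székely, M. Rizzo, and N. Bakirov. Measuring and testing dependence by correlation of distances. *Ann. Statist.*, 2007.

M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.

J. Yan and X. Zhang. Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. *Biometrika*, 2023.

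C. Zhu and X. Shao. Interpoint distance based two sample tests in high dimension. *Bernoulli*, 2021.

C. Zhu, X. Zhang, S. Yao, and X. Shao. Distance-based and RKHS-based dependence metrics in high dimension. *Ann. Statist.*, 2020.

# Appendix

## A A Gradient Inequality

Let $M$ be a unit sphere or a product of two, and let $G$ be the corresponding special orthogonal group or product of groups. Let $d\ge3$ be at most the ambient dimension of each factor. Let $(\Omega,\pi)$ be a probability space, which will hold the norms. Integrals are with respect to $\pi$ and the uniform probability measures. A zero vector is assigned an independent uniform direction.

For each factor and each $a<b$, put $E_{ab}=e_ae_b^\top-e_be_a^\top$. For a function $v$ on $M$ or on $G$, let $\partial_{ab}v(y)=\frac{d}{dt}v(e^{tE_{ab}}y)|_{t=0}$. Let $\nabla$ be the vector of these derivatives, and let $\Delta=\sum\partial_{ab}^2$. This is the Laplacian of a compact connected manifold. For fixed $x$, the gradient of $R\mapsto v(Rx)$ is $(\nabla v)(Rx)$.

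**Lemma 1.** *Let $\nu$ be a probability measure on $\Omega\times M$ with marginal $\nu_M$, and let $v_{w,x}$ be smooth functions on $M$. For every $R\in G$,*
$$\Big|\int\nabla v_{w,x}(Rx)\,d\nu\Big|^2\le\frac{8(1+D(\nu_M))}{d}\int|\nabla v_{w,x}(Rx)|^2d\nu. \tag{1}$$

*Proof.* Both sides add over factors, so take $M=S^{d-1}$. For uniform $x$ and a unit vector $e$, the even moments of $\sqrt d\langle x,e\rangle$ are at most those of a standard normal. Hence $\int e^{d\langle x,e\rangle^2/4}dx\le\sqrt2$. By the Gibbs variational principle,
$$\lambda:=\Big\|\int xx^\top d\nu\Big\|_{\rm op}\le4(1+D(\nu_M))/d.$$
Given a unit vector $\mathbf a=(a_{ab})$, let $A=\sum a_{ab}E_{ab}$, so that $\|A\|_F^2=2$. If $p$ is the tangential gradient of $v$ at $y$, then $|\nabla v(y)|=|p|$ and $\langle\mathbf a,\nabla v(y)\rangle=p^\top Ay$. Since $\int|ARx|^2d\nu\le2\lambda$, Cauchy–Schwarz gives (1). ∎

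## B Proof of Theorem 1

We prove the theorem for every pair $(G,M)$ above. Put $k(x)=D(Rx)$ and $\varepsilon=8D(R)/d$. We may assume $\varepsilon>0$.

**Step 1.** We claim that for every probability measure $\nu$ on $M$,
$$\int k\,d\nu\le\varepsilon(1+D(\nu)). \tag{2}$$
Let $F$ be the density of $R$, and let $R_t$ have density $F_t=e^{t\Delta}F$. For $t>0$, the density $v_{x,t}$ of $R_tx$ is smooth and positive, and solves the heat equation on $M$. Put $a(t)=\int D(R_tx)\,d\nu$ and $b(t)=D(R_t)$. Integration by parts gives $-b'=\mathbb E|\nabla\log F_t(R_t)|^2$ and
$$-a'=\mathbb E\int|\nabla\log v_{x,t}(R_tx)|^2d\nu=\mathbb E\Big\langle\nabla\log F_t(R_t),\int\nabla\log v_{x,t}(R_tx)\,d\nu\Big\rangle .$$
By Cauchy–Schwarz and (1), $-a'\le\frac8d(1+D(\nu))(-b')$. Both functions vanish at infinity, and $b(t)\le D(R)$. Integrate from $t$ to $\infty$ and let $t\to0$. Lower semicontinuity and Fatou's lemma give (2).

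By the Gibbs variational principle, $L(x)=k(x)/\varepsilon$ satisfies $\int e^{L}\le e$.

**Step 2.** Let $g$ be the density of $U$, and let $K=D(U)$. If $K\ge1$, convexity and (2) give $D(RU)\le\int kg\le2\varepsilon K$. So assume $K<1$.

Let $\varphi(s)=s\log s-s+1$ and $\chi(s)=\varphi(1+|s|)$. The function $\chi$ is even and convex, with $\chi(0)=0$, and
$$\chi(s)\le s^2/2,\qquad\chi(3s)\le9\chi(s),\qquad\chi(s)\le\varphi(1+s)\le4\chi(s)\quad(s\ge-1).$$
Let $p(x,y)$ be the density of $Rx$ at $y$. It integrates to one in each variable. Put $\tau(x)=e^{2+L(x)/3}$, $B=\{g>\tau\}$ and $u=(g-1)1_{B^c}$. For $s\ge\tau$ we have $\varphi(s)\ge s(1+L/3)$. Therefore
$$\int_Bg\,(1+L/3)\le K<1,\qquad\int(p-\tau)_+\,dy\le\frac{k}{1+L/3}\le3\varepsilon. \tag{3}$$
The density of $RU$, minus one, is $\int(p-1)(g-1)\,dx=I_1+I_2+I_3$, where
$$I_1=\int_B(p-1)(g-1)\,dx,\quad I_2=\int(p-\tau)_+u\,dx,\quad I_3=\int(p\wedge\tau-1)u\,dx.$$
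It suffices to show that $\int\chi(I_j)\,dy\le C\varepsilon K$ for each $j$.

The measures $(g-1)1_B\,dx$ and $(p-\tau)_+\,dx$ have mass at most one. Jensen's inequality and (3) give
$$\int\chi(I_1)\le\int_Bkg\le3\varepsilon K,\qquad\int\chi(I_2)\le3\varepsilon\int\chi(u)\le3\varepsilon K.$$
For $0\le s\le\tau$ we have $(s-1)^2\le2\tau\varphi(s)$. By Cauchy–Schwarz,
$$\int I_3^2\le\int\frac{u^2}{\tau}\cdot\iint\tau\,(p\wedge\tau-1)^2\le2K\int2\tau^2k=4e^4\varepsilon K\int Le^{2L/3}\le C\varepsilon K.\qquad∎$$

## C Proof of Theorem 2

Condition on the norms. The directions $U_i$ are then independent. Their divergences $k_i=D(U_i)$ depend only on the respective norms, and $\mathbb Ek_i=K(P_i)$.

Let $R$ be an independent uniform rotation, and put $V_i=RU_i$. Given $V_{<j}$, the variables $R$ and $U_j$ remain independent. The conditional law of $R$ has expected divergence
$$I(R;V_{<j})\le\mathbb E\,D(V_{<j}\mid R)=\sum_{i<j}k_i.$$
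The chain rule and Theorem 1 give $D(V_1,\dots,V_N)\le\frac Cd\sum_{i<j}k_ik_j$. Now average over the independent norms. Every invariant statistic is a function of the norms and the $V_i$, so data processing finishes the proof. The argument is unchanged for a product of two spheres. ∎

## D Overlaps Under a Random Rotation

From now on $R$ is uniform on $G$. For $\psi\ge0$ on $\Omega\times M\times M$, put
$$F(R)=\int\psi(w,x,Rx)\,dx\,d\pi,\qquad\bar\psi=\int\psi=\mathbb EF.$$
When $\psi(w,x,x')=g(w,x)g(w,x')$, we write $\psi=g\otimes g$ and $F(R)=\langle g,Rg\rangle$.

**Lemma 2.** *Suppose $0<\sup\psi\le e^L\inf\psi$ with $L\ge1$. If $m\notin[0,1]$ and $q=1+16L(m-1)/d>0$, then $\mathbb EF^m\le\|\psi\|_q^m$. Moreover, for every $m\notin(0,1)$,*
$$\mathbb E(F/\bar\psi)^m\le\exp\{32m(m-1)L^2/d\}. \tag{4}$$

*Proof.* Let $\psi_t=(e^{t\Delta}\psi^q)^{1/q}$, with $\Delta$ acting on the last variable, and define $F_t$ from $\psi_t$. The bounds on $\psi$ are preserved. For $t>0$,
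$$\partial_tF_t=\Delta F_t+(q-1)I_t,\qquad I_t(R)=\int\frac{|\nabla\psi_t|^2}{\psi_t}(w,x,Rx)\,dx\,d\pi.$$
Apply (1) to $\log\psi_t$ and the measure with density $\psi_t(w,x,Rx)/F_t(R)\le e^L$. This gives $|\nabla F_t|^2\le(16L/d)F_tI_t$. Hence
$$\frac d{dt}\mathbb EF_t^m=m(m-1)\,\mathbb E\Big[F_t^{m-2}\Big(\frac{16L}dF_tI_t-|\nabla F_t|^2\Big)\Big]\ge0.$$
As $t\to0$, $F_t\to F$ in $L^1$. As $t\to\infty$, $F_t$ tends to the constant $\int\|\psi(w,x,\cdot)\|_q\,dx\,d\pi$. By Jensen's inequality, this constant is at most $\|\psi\|_q$ when $m>1$, and at least $\|\psi\|_q$ when $m<0$. This proves the first claim.

Since $\psi\le e^L\bar\psi$, we have $|\log(\|\psi\|_q/\bar\psi)|\le L|q-1|/q$. This gives (4) when $q\ge1/2$. When $q<1/2$, the trivial bound $e^{L|m|}$ already implies (4). ∎

**Lemma 3.** *Let $0\le\psi\le e^L$ with $L\ge1$, and let $0<\rho\le1$.*

*(a) With probability at least $1-e^{-\rho L-\rho^2d}$, $\ F\le(\bar\psi+e^{-L})e^{300\rho L}$.*

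*(b) If $2\le m\le4d/L^2$ and $1\le L_0\le L$, then*
$$\|F-\bar\psi\|_{L^m(G)}\le C\sqrt{m/d}\,\Big(L_0e^{-L_0}+\int\psi\max(L_0,\log\psi)\Big).$$

*(c) If $\psi\le2$, then with probability at least $1-e^{-\rho^2d}$, $\ F\le\bar\psi+\int(\psi-1)^2+C\rho^2$.*

*Proof.* Let $Z=\log\frac{F+e^{-L}}{\bar\psi+e^{-L}}$. Applying (4) to $\psi+e^{-L}$, with $3L$ in place of $L$, gives
$$\mathbb Ee^{\theta Z}\le e^{288\theta(\theta-1)L^2/d}\qquad(|\theta|\ge1). \tag{5}$$

(a) Use Markov's inequality with $\theta=1+\rho d/L$.

(b) First suppose only that $m\ge2$ and $mL^2\le16d$. Taking $\theta=\pm2\sqrt{md}/L$ in (5) gives $\|Z\|_{2m}\le CL\sqrt{m/d}$. Taking $\theta=2m$ gives $\|e^Z\|_{2m}\le C$. Since $|e^Z-1|\le|Z|(1+e^Z)$,
$$\|F-\bar\psi\|_m\le C\sqrt{m/d}\;L(\bar\psi+e^{-L}).$$
Apply this to the restrictions of $\psi$ to $\{\log\psi\le L_0\}$ and to $\{L_0+j-1<\log\psi\le L_0+j\}$, $j\ge1$. Their levels $L_0+j$ are at most $2L$ whenever they are nonzero. Summing proves (b).

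(c) Apply Lemma 2 to $1+\psi$ with $L=2$, $q=2$ and $m=1+d/32$. By Markov's inequality, $1+F\le e^{32\rho^2}\|1+\psi\|_2$ with the stated probability. Finally, $\|1+\psi\|_2$ is at most $3$, and at most $1+\bar\psi+\frac14\int(\psi-1)^2$. ∎

Call $f\ge0$ on $\Omega\times M$ a *conditional density* if $\int f(w,x)\,dx=1$ for each $w$. Put $\ell=1+\log_+f$ and $\beta=1200$. The next lemma controls the large values of $f$ after they have been damped.

**Lemma 4.** *Let $0<\rho\le1$ and $\mathcal A\subset\{\log f\le1/\rho\}$. Put $\tilde f=f1_{\mathcal A}$ and $\delta=1-\int\tilde f$. Suppose $0\le g\le f$, and $g\le f^{1-\beta\rho}$ wherever $\log f>1/\rho$. Then, with probability at least $1-e^{-\rho^2d}$,*
$$\langle g,Rg\rangle\le\langle\tilde f,R\tilde f\rangle+C(\delta+\rho^2).$$

*Proof.* Split $f\otimes f-\tilde f\otimes\tilde f$ into pieces $\psi_k$ according to the larger of the two values of $\log f$. For $\psi_0$ this value is at most $1/\rho$. For $\psi_k$, $k\ge1$, it lies in $(2^{k-1}/\rho,2^k/\rho]$.

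Then $\psi_k\le e^{L_k}$ with $L_k=2^{k+1}/\rho$, and $\sum\bar\psi_k\le2\delta$. On the support of $\psi_k$, $k\ge1$, we have $g\otimes g\le e^{-300\rho L_k}\psi_k$. Apply Lemma 3(a) to every $\psi_k$. The failure probabilities sum to at most $e^{-\rho^2d}$. The total contribution is at most $e^{600}\sum(\bar\psi_k+e^{-L_k})\le C(\delta+\rho^2)$. ∎

We use these lemmas in the standard truncated second moment method. Let $z_i=(w_i,x_i)$ be independent, with conditional densities $f_i$. Let $\mathbb P_0$ keep the laws of the $w_i$ and make the $x_i$ independent and uniform. An invariant test $\omega$ has power $\mathbb E_0[\omega\mathcal L]$, where
$$\mathcal L=\mathbb E_R\prod_if_i(Rz_i).$$
For an event $\mathcal E$, let $\mathcal L'\le\mathcal L$ be obtained by inserting $1_{\mathcal E}(Rz)$ in this average. Then
$$\mathbb E_0\mathcal L'=\mathbb P(\mathcal E),\qquad\mathbb E_0\mathcal L'^2=\mathbb E_R\Theta(R),$$
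where $\Theta(R)=\mathbb E_0[1_{\mathcal E}(z)1_{\mathcal E}(Rz)\prod_if_i(z_i)f_i(Rz_i)]$. If $\sum c_i(z_i)\le t$ on $\mathcal E$, then
$$\Theta(R)\le e^{2t}\prod_i\langle f_ie^{-c_i},R(f_ie^{-c_i})\rangle. \tag{6}$$
This holds for each $R$, so we may choose $c_i$ and $t$ depending on $R$.

## E Proof of Theorem 3

Let $Z_1,\dots,Z_N$ be the pooled sample, with $N=2n$ and labels $\epsilon_i=\pm1$. Here $\mathbb P_0=\bar P^n\otimes\bar Q^n$. By (A2), it is within $o(1)$ of the null $\bar P^N$ in total variation. Define
$$T(\epsilon)=\frac1{N\sqrt{2d}}\sum_{i\ne j}\epsilon_i\epsilon_j\langle Z_i,Z_j\rangle.$$

**Step 1: the law of $T$.** The laws $P,Q,\bar P,\bar Q$ have bounded KL divergence from $\mathcal N_d$. We use the inequality $W_2^2(\nu,\mathcal N_d)\le2\,\mathrm{KL}(\nu\|\mathcal N_d)$ of Talagrand [1996]. Under any of these laws, it gives $Z_i=\Gamma_i+\zeta_i$, where the pairs $(\Gamma_i,\zeta_i)$ are independent, $\Gamma_i\sim\mathcal N_d$ and $\mathbb E|\zeta_i|^2=O(1)$. In particular, $|\mu|$ and $\mathbb E(|Z_i|-\sqrt d)^2$ are bounded.

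For $i\ne j$, the terms $\langle\Gamma_i,\zeta_j\rangle$ and $\langle\zeta_i,\zeta_j\rangle$ have bounded second moments. Terms with disjoint indices are independent. Their signed sum therefore has variance $O(N^3)=o(N^2d)$, and
$$T=\frac{|N^{-1/2}\sum\epsilon_i\Gamma_i|^2-d}{\sqrt{2d}}+\frac{\sum_{i\ne j}\epsilon_i\epsilon_j\langle\mathbb EZ_i,\mathbb EZ_j\rangle}{N\sqrt{2d}}+o_P(1). \tag{7}$$
Thus $T\Rightarrow\mathcal N(0,1)$ under $\mathbb P_0$, and $T\Rightarrow\mathcal N(s,1)$ under the alternative.

**Step 2: the typical overlap.** Let $f=dP/d\bar P$, the conditional density of the direction given the norm $r$. We have $P(\log\frac{d\bar P}{d\mathcal N_d}<-t)\le e^{-t}$, so (A1) makes $\ell$ uniformly integrable under $P$. Let $\hat f=f1\{\log f\le\sqrt d/2\}$.

Expand $\hat f(r,\cdot)$ in spherical harmonics, and write $\langle\hat f,R\hat f\rangle=\sum_{k\ge0}F_k(R)$ accordingly. By Schur orthogonality, $F_k$ is the orthogonal projection of this function onto the matrix coefficients of the degree-$k$ representation. Clearly $F_0\le1$.

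Fix $L_0\ge1$ and let $f^\circ=f1\{\log f\le L_0\}$. Harmonics of each degree $k\ge2$ form an irreducible representation of dimension at least $d^2/2$. Schur orthogonality thus bounds the $L^2(G)$ norm of the degree $\ge2$ part of $\langle f^\circ,Rf^\circ\rangle$ by $2\|f^\circ\|_2^2/d\le2e^{L_0}/d$. Apply Lemma 3(b) to $\hat f\otimes\hat f-f^\circ\otimes f^\circ$, with $m=2$ and $L=\sqrt d$. Together these give
$$\sqrt d\,\Big\|\sum_{k\ge2}F_k\Big\|_2\le\frac{2e^{L_0}}{\sqrt d}+CL_0e^{-L_0}+C\,\mathbb E_P[\ell;\,\ell>L_0].$$
Letting $d\to\infty$ and then $L_0\to\infty$ shows that the left side tends to zero.

Next, $F_1(R)=\int m(r)^\top Rm(r)\,d\pi$, where $m(r)=\sqrt d\int u\hat f(r,u)\,du$. Suppose $0\le g\le f(r,\cdot)$ has mass $\delta$. Since $\sqrt d\langle u,e\rangle$ is $1$-sub-Gaussian, the Gibbs principle gives
$$d\,\Big|\int ug\Big|^2\le2\delta^2D(g/\delta)\le2\delta\,\mathbb E_P[\ell\mid r].$$
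Taking $g=\hat f$ shows that $|m(r)|^2$ is uniformly integrable. Taking $g=f-\hat f$ shows that $m(r)-(\sqrt d/r)\mathbb E[X\mid r]\to0$ in probability. Since $r/\sqrt d\to1$ in probability, (A2) gives $\int|m-\mu/2|^2d\pi\to0$. Using $\mathbb E\,\mathrm{tr}(AR)^2=\|A\|_F^2/d$, we obtain $F_1=\mu^\top R\mu/4+o_P(d^{-1/2})$.

The same holds for $Q$. Consequently,
$$\langle\hat f_P,R\hat f_P\rangle^n\langle\hat f_Q,R\hat f_Q\rangle^n\le\exp\{n\mu^\top R\mu/2+o_P(1)\}, \tag{8}$$
and the exponent converges in law to $\mathcal N(0,2s^2)$.

**Step 3: the second moment.** Let $b$ be a constant with $b\ge1+\mathbb E\ell$ for both laws and all $d$. Let $\mathcal E$ be the event that $\log f_i(z_i)\le\sqrt d/2$ for all $i$ and $\sum\ell_i\le bN$. Uniform integrability and $N\asymp\sqrt d$ give $\mathbb P(\mathcal E)\to1$. The function $\Theta$ is at most the left side of (8). We show that it is uniformly integrable.

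For $j\in\{2,\dots,d\}$, put $\rho=\sqrt{j/d}$ and $g=fe^{-\beta\rho\ell}$. Use Lemma 4 with $\mathcal A=\{\log f\le1/\rho\}$, so that $\delta\le b\rho$. Then use Lemma 3(b) with $m=j$, $L=2/\rho$ and $L_0=1$, followed by Markov's inequality. For both laws,
$$\langle g,Rg\rangle\le1+Cb\rho$$
except with probability $4e^{-j}$. For $j=d$ this always holds, because $g\le1$.

Let $j(R)$ be the smallest index for which it holds. Then $\mathbb P(j(R)>j)\le4e^{-j}$, and (6) gives $\Theta\le\exp\{CbN\sqrt{j(R)/d}\}$. So $\Theta$ is bounded in $L^2$. By (8),
$$\limsup\mathbb E_0\mathcal L'^2\le e^{s^2}.$$

**Step 4: the envelope.** Let $\xi\sim\mathcal N(0,1)$, $\lambda(x)=e^{sx-s^2/2}$ and $\lambda_B=\lambda\wedge B$. Since $\mathbb E_0|\mathcal L-\mathcal L'|\to0$, Step 1 gives $\mathbb E_0[\mathcal L'\lambda_B(T)]\to\mathbb E[\lambda(\xi)\lambda_B(\xi)]$. Also $\mathbb E\lambda(\xi)^2=e^{s^2}$. Expanding $\mathbb E_0(\mathcal L'-\lambda_B(T))^2$ and using Step 3, we get
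$$\limsup_d\mathbb E_0|\mathcal L-\lambda_B(T)|\le\|\lambda(\xi)-\lambda_B(\xi)\|_2, \tag{9}$$
which tends to zero as $B\to\infty$.

Put $t=\lambda(z_\alpha)$. Every test $\omega$ satisfies $\omega\lambda_B(T)\le t\omega+(\lambda_B(T)-t)_+$. So the limiting power is at most $t\alpha+\mathbb E(\lambda(\xi)-t)_+=\Phi(s-z_\alpha)$. This proves (i).

By (9), invariant events of vanishing null probability also have vanishing probability under the alternative. For (ii), it therefore suffices to show that the MMD test agrees with $1\{T>z_\alpha\}$ with probability tending to one under $\bar P^N$.

**Step 5: the median heuristic.** Under $\bar P^N$ the directions are independent and uniform, and $\sum(|Z_i|-\sqrt d)^2=O_P(N)$. Put $G_{ij}=\langle Z_i,Z_j\rangle$ for $i\ne j$. Then $\max|G_{ij}|=o_P(d)$ and $\sum G_{ij}^2=O_P(N^2d)$. All squared distances are $2d(1+o_P(1))$, so $d/\gamma^2=O_P(1)$.

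Define $1+\delta_i=\exp\{(d-|Z_i|^2)/2\gamma^2\}$. Then $\max|\delta_i|=o_P(1)$ and $\gamma^2\sum\delta_i^2=O_P(N)$. For $i\ne j$, the kernel values $k_{ij}$ satisfy
$$\gamma^2e^{d/\gamma^2}k_{ij}=\gamma^2(1+\delta_i)(1+\delta_j)e^{G_{ij}/\gamma^2}=\gamma^2(1+\delta_i+\delta_j)+G_{ij}+E_{ij},$$
where $E_{ij}=\gamma^2\delta_i\delta_j+o_P(1)G_{ij}$ uniformly. Setting $E_{ii}=0$, we have $\|E\|_F=o_P(N\sqrt d)$.

Given the pooled sample, both the biased and the unbiased estimator of $\mathrm{MMD}^2$ are increasing affine functions of $\sum_{i\ne j}\epsilon_i\epsilon_jk_{ij}$. The terms $1+\delta_i+\delta_j$ contribute equally to every balanced labelling. For a uniform balanced labelling, products of two and of four distinct labels have means $O(N^{-1})$ and $O(N^{-2})$. Hence $\mathbb E_\epsilon(\epsilon^\top E\epsilon)^2\le C\|E\|_F^2$. After an affine change, the statistic is therefore $T(\epsilon)+o_P(1)$.

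Two independent uniform labellings have $\langle\epsilon,\epsilon'\rangle/N\to0$ in probability. By (7) and the bivariate central limit theorem, their statistics converge to independent standard normals. By the criterion of Hoeffding [1952], this joint convergence implies that the permutation critical value tends to $z_\alpha$ in probability. ∎

## F Proof of Theorem 4

Let $W=(|X|,|Y|)$, and let $f(w,u,v)$ be the conditional density of the two directions. Put
$$A=\int f\,dv,\qquad B=\int f\,du,\qquad\kappa=\int\varphi(A)+\int\varphi(B),$$
with $\varphi$ as in Appendix B. Let $\iota_W$ be the information density of the two norms. Spherical symmetry and the chain rule give
$$\iota=\iota_W+\log f,\qquad J=\kappa+2I(|X|;|Y|).$$
By Pinsker's inequality, $\mathbb P_0$ is within $\sqrt{nI(|X|;|Y|)}$ of the null $(P_X\otimes P_Y)^n$ in total variation. Since $\mathbb E\log f\le I(X;Y)$, part (i) follows from Theorem 2 for a product of two spheres.

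For (ii), note that $\mathbb P(\iota_W<-t)\le e^{-t}$, and so $\mathbb E\ell^2\le9\Lambda$. In Appendix E the overlap exceeded one by order $\rho$. The key point here is that nearly uniform marginals reduce this to order $\rho^2$.

**Lemma 5.** *Let $2/d\le\rho^2\le1$, $g=fe^{-\beta\rho^2\ell^2}$ and $\eta=\rho^2\Lambda+\kappa$. With probability at least $1-4e^{-\rho^2d}$,*
$$\langle g,Rg\rangle\le1+C\eta.$$

*Proof.* Let $\mathcal A=\{\log f\le1/\rho,\ A\le2,\ B\le2\}$ and $\tilde f=f1_{\mathcal A}$. Since $s\le C\varphi(s)$ for $s\ge2$, the removed mass is $\delta\le C\eta$. By Lemma 4, it suffices to bound $\langle\tilde f,R\tilde f\rangle$.

Let $\tilde A,\tilde B$ be the marginals of $\tilde f$. We have $\tilde B\le B\wedge2$, and hence $(\tilde B-1)^2\le8\varphi(B)+4(B-\tilde B)$. The same holds for $A$. Thus
$$\int(\tilde A-1)^2+\int(\tilde B-1)^2\le C\eta. \tag{10}$$
Write $R=(R_1,R_2)$ and define
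$$\Psi(w,v,v')=\int\tilde f(w,u,v)\,\tilde f(w,R_1u,v')\,du.$$
Then $\langle\tilde f,R\tilde f\rangle=\int\Psi(w,v,R_2v)\,dv\,d\pi$. For every $R_1$, Cauchy–Schwarz, (10) and $\int\tilde A\le1$ give
$$\int\Psi=\langle\tilde A,R_1\tilde A\rangle\le\int\tilde A^2\le1+C\eta. \tag{11}$$

*The first rotation.* Put $k(w,v)=\int\tilde f\log_+f\,du$. Since $\tilde B\le2$, Cauchy–Schwarz gives $\int k^2\le C\Lambda$. Fix $(w,v,v')$ and apply Lemma 3(b) on the first sphere, with $m=\rho^2d$, $L=2/\rho$ and $L_0=1$:
$$\|\Psi(w,v,v')-\tilde B(w,v)\tilde B(w,v')\|_{L^m(R_1)}\le C\rho\,\big(1+k(w,v)+k(w,v')\big).$$
By Minkowski's inequality, $\int(\Psi-\tilde B\otimes\tilde B)^2$ has $L^{m/2}(R_1)$ norm at most $C\rho^2\Lambda$. Markov's inequality and (10) show that, except with probability $e^{-m}$,
$$\int(\Psi-1)^2\le C\eta. \tag{12}$$

*The second rotation.* Fix $R_1$ satisfying (12), and split $\Psi=\Psi\wedge2+(\Psi-2)_+$. By Lemma 3(c), (11) and (12), the first part contributes at most $1+C\eta$. The second part is bounded by $e^{2/\rho}$, and its integral is at most $C\eta$ by (12). By Lemma 3(a), it contributes at most $e^{600}(C\eta+e^{-2/\rho})\le C\eta$. Each of these two bounds fails with probability at most $e^{-\rho^2d}$. ∎

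To finish, put $\theta=\sqrt{n\Lambda/d}$. We may assume that $\theta+n\kappa$ is below a small absolute constant, since otherwise (ii) is trivial. Let $\mathcal E=\{\sum\ell(z_i)^2\le\theta d\}$. By Markov's inequality, $\mathbb P(\mathcal E)\ge1-9\theta$.

Let $j(R)$ be the smallest $j\in\{2,\dots,d\}$ for which the inequality of Lemma 5 holds with $\rho^2=j/d$. It exists because $g\le1$ when $j=d$, and $\mathbb P(j(R)>j)\le4e^{-j}$. By (6) with $c_i=\beta\rho^2\ell^2$,
$$\Theta(R)\le\exp\{C\theta j(R)+Cn\kappa\}.$$
Hence $\mathbb E_0\mathcal L'^2\le1+C(\theta+n\kappa)$, and so $\mathbb E_0(\mathcal L'-1)^2\le C(\theta+n\kappa)$. For every invariant test $\omega$,
$$\mathbb E_0[\omega\mathcal L]-\mathbb E_0\omega\le\mathbb E_0(1-\mathcal L)_+\le\mathbb E_0|1-\mathcal L'|\le C\sqrt{\theta+n\kappa}.$$
Since $\mathbb E_0\omega\le\alpha+\sqrt{nI(|X|;|Y|)}$, this proves (ii). ∎
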